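# Lower Bounds for Unstable Popular Matchings and Popular Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=(A\cup B,E)$ be a bipartite graph with strict preference lists and $m$ edges. Cseh and Kavitha decide in linear time whether a given edge lies in a popular matching of $G$, and in $O(m^2)$ time whether all popular matchings of $G$ are stable. We show that the second problem has no $O(m^{7/6-\varepsilon})$ algorithm unless the Orthogonal Vectors conjecture and SETH are false. The same holds for testing two 2-CNF formulas for equivalence. The exponent is tied to an extremal problem: under Nondeterministic SETH, no deterministic reduction from SAT gives an exponent above that of reachability preservers, which lies between $7/6$ and $21/16$. We also show that it is NP-hard to approximate a largest popular matching through a given edge within $1/2+\varepsilon$. The linear time algorithm already achieves $1/2$. Both lower bounds hold for preference lists of length at most 3.

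## 1 Introduction

Our input is a bipartite graph $G=(A\cup B,E)$ with $m$ edges and no isolated vertices, in which every vertex ranks its neighbors strictly. Vertices in $A$ are *men* and vertices in $B$ are *women*. A vertex compares two matchings by its partners in them, and being unmatched is its worst outcome. We write $\phi(M,M')$ for the number of vertices that are better off in $M$ than in $M'$.

**Definition 1.** A matching $M$ is *popular* if $\phi(M,M')\ge\phi(M',M)$ for every matching $M'$. It is *dominant* if, in addition, the inequality is strict whenever $|M'|>|M|$.

An edge *blocks* $M$ if both its endpoints would rather have each other than their assignments in $M$. A matching with no blocking edge is *stable*. Stable matchings are popular [11], and it is natural to ask whether a given instance has any other popular matching. We call this the *unstable popular matching* problem. When the answer is no, optimizing over popular matchings, which is NP-hard in general [9], becomes a stable matching problem.

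Cseh and Kavitha [8] used dominant matchings to solve this problem in $O(m^2)$ time. With the same tool they solved the *popular edge* problem, which asks for a popular matching through a given edge $e^*$, in $O(m)$ time. So one may hope that the first problem has a linear time algorithm too. Fig. 1 shows one difficulty: the answer can depend on edges that no popular matching uses.

$$
\begin{array}{ll@{\qquad\qquad}ll}
a_1: & b_1\ \ b_2 & b_1: & a_2\ \ a_3\ \ a_1\\
a_2: & b_2\ \ b_1\ \ [b_4] & b_2: & a_1\ \ a_2\\
a_3: & b_3\ \ b_1\ \ b_4 & b_3: & a_4\ \ a_3\\
a_4: & b_4\ \ b_3 & b_4: & [a_2]\ \ a_3\ \ a_4
\end{array}
$$

**Fig. 1.** Without the bracketed edge, $\{(a_1,b_1),(a_2,b_2),(a_3,b_4),(a_4,b_3)\}$ is popular and $(a_3,b_1)$ blocks it. With the bracketed edge, all popular matchings are stable, although none of them contains that edge.

Edges of this kind can be chained into paths. In this way we can encode the *connected pairs* problem: given a digraph and a set of ordered pairs of nodes, is there a path for *every* pair?

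A first attempt at a lower bound would copy the usual reductions from satisfiability to graph problems, whose graphs have a constant number of layers. This meets a barrier. In such a graph, "yes" is certified by one short path per pair, and "no" is certified by a single pair. Both certificates are checked in linear time. A deterministic reduction that proved a superlinear bound with such graphs would refute the last of the following hypotheses [4].

- The *Strong Exponential Time Hypothesis* (SETH): there is no $\delta>0$ such that, for every $k$, $k$-SAT on $n$ variables is solvable in time $O(2^{(1-\delta)n})$.
- The *Orthogonal Vectors (OV) conjecture*: there is no $\delta>0$ such that one can decide in time $N^{2-\delta}d^{O(1)}$ whether two sets of $N$ vectors in $\{0,1\}^d$ contain an orthogonal pair, one vector from each set. SETH implies this conjecture [23].
- *Nondeterministic SETH* (NSETH): the bound in SETH also holds for nondeterministic algorithms that certify unsatisfiability [4].

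We therefore need a sparse graph in which many pairs are forced to use long paths, with useful work done all along each path. The following extremal quantity limits how much work that can be.

**Definition 2.** Let $p(N)$ be the least number with this property: for every digraph on at most $N$ nodes and every set of at most $N$ pairs connected in it, some subgraph with at most $p(N)$ arcs still connects all the pairs. Such a subgraph is a *reachability preserver*. Let $\rho=\inf\{c: p(N)=O(N^c)\}$.

The best bounds that we know of are $7/6\le\rho\le 21/16$. The lower bound is from [1,6] and the upper bound is from [3].

**Our contribution.** Our main result rules out a linear time algorithm under the OV conjecture.

**Theorem 1.** *Assume the OV conjecture or SETH. For every $\varepsilon>0$, no $O(m^{7/6-\varepsilon})$ time algorithm decides whether all popular matchings of $G$ are stable, even if all preference lists have length at most 3.*

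Randomized algorithms are excluded too if the hypothesis is assumed for them.

(i) To prove Theorem 1, we force paths to follow straight lines in a three-dimensional grid, and we let each step of each line test one pair of vectors. There are too many steps to write down as arcs. The key ingredient is a sparse network that performs all of them, and whose other routes are too expensive to be of use. The same bound follows for equality of transitive closures and for equivalence of 2-CNF formulas (Corollary 1).

(ii) We show that both answers to the unstable popular matching problem have certificates that are checked in $O(m^{\rho+\varepsilon})$ time (Theorem 3). Under NSETH, a deterministic reduction from SAT therefore cannot prove an exponent above $21/16$, and it cannot improve on Theorem 1 at all unless $\rho>7/6$. We do not close the gap to $O(m^2)$ under SETH. A quadratic bound does follow from a more recent hypothesis (Remark 1).

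(iii) Cseh and Kavitha asked for an efficient algorithm to find a *largest* popular matching through $e^*$. We show that it is NP-hard to achieve ratio $1/2+\varepsilon$, for every fixed $\varepsilon>0$ (Theorem 4). So unless P = NP, their popular edge algorithm has the best constant approximation ratio for this problem.

**Related Results.** The $O(m^2)$ test was revisited by Cseh, Faenza, Kavitha, and Powers [7]. They also showed that it is coNP-complete to decide whether all popular matchings are dominant. We know of no earlier superlinear lower bound under SETH for the stability test or for the problems in Corollary 1. The SETH lower bounds for stable matchings in [18] concern succinctly described preferences, whereas our lists are explicit.

Faenza, Kavitha, Powers, and Zhang [9] proved that the popular edge problem becomes NP-hard if one also prescribes a second edge, or a vertex to be matched. They also showed that $1/2$ is the approximation threshold for popular matchings with nonnegative edge weights. These are the results closest to Theorem 4, whose new content is the tight ratio for cardinality. Building instances from small cycles and analyzing them by dual certificates is standard [7,9].

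Forcing unique paths by convexity is the method of Hesse [14] and of Coppersmith and Elkin [6]. Abboud and Bodwin [1] applied it to reachability preservers, and our grid is a version of their example. Such graphs have been made sparse by product constructions [14,20], which add dimensions and so weaken the exponent. Our network adds no dimension. It chooses each digit of a direction twice and lets the cost enforce agreement, in the spirit of the lower bounds for parametric shortest paths in [5,21].

Barriers based on NSETH are due to Carmosino et al. [4], and Li [19] combined them with hopsets in the study of graph diameter. Our certificates also use the path sampling idea of Ullman and Yannakakis [22].

*Organization of the paper.* Section 2 describes our gadgets, and Section 3 uses them to encode connected pairs. Theorem 1 is proved in Section 4. Section 5 has the certificates, and Section 6 treats largest popular matchings through a given edge.

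## 2 Level functions and rings

Let $M$ be a matching. Each endpoint of an edge $e\notin M$ votes $+1$ if it prefers $e$ to its assignment in $M$, and $-1$ otherwise. The *weight* $\mathrm{wt}_M(e)$ is the sum of these two votes. Edges of $M$ have weight 0. Thus $e$ blocks $M$ exactly when its weight is 2.

**Definition 3.** A *level function* for $M$ is a map $\ell:A\cup B\to\{-1,0,1\}$ such that partners in $M$ have equal levels, unmatched vertices have level 0, and
$$\ell(b)-\ell(a)\ \ge\ \mathrm{wt}_M(a,b)\qquad\text{for every edge }(a,b),\ a\in A,\ b\in B. \tag{1}$$

**Theorem 2 (from [16,17]).** *A matching is popular if and only if it has a level function.*

This is the characterization by witnesses $\alpha\in\{0,\pm1\}^{A\cup B}$ (see [7, Theorem 3]), written with $\ell(a)=-\alpha_a$ and $\ell(b)=\alpha_b$. We also use two standard facts. All stable matchings match the same vertices [10], and every popular matching matches these vertices [15] (see [7, Lemma 1]).

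A *ring* has men $p_1,\dots,p_r$ and women $q_1,\dots,q_r$, where $r\ge2$. With indices taken modulo $r$, the lists are
$$p_i:\ q_i\ \ q_{i+1}\qquad\qquad q_i:\ p_{i-1}\ \ p_i .$$
A ring $R$ has two perfect matchings. Its *spin* is $s(R)=-1$ if it is matched by the edges $(p_i,q_i)$, and $s(R)=+1$ if it is matched by the edges $(p_i,q_{i+1})$.

A *connector* from $R$ to another ring $R'$ is an edge between a man of $R$ and a woman of $R'$. Each ring vertex will get at most one edge leaving its ring, and each ring is made just large enough for this. So all lists have length at most 3. The positions of a connector in the two lists define its *offsets* $\sigma$ and $\sigma'$:

| position in the list | first | middle | last |
|---|---|---|---|
| man's offset $\sigma$ | $+1$ | $s(R)$ | $-1$ |
| woman's offset $\sigma'$ | $-1$ | $s(R')$ | $+1$ |

**Lemma 1.** *Suppose $M$ matches every ring perfectly within itself, and $\ell$ gives equal levels to partners. Then all ring edges have weight 0, and (1) holds on them if and only if $\ell$ is constant on each ring. A connector from $R$ to $R'$ has weight $\sigma-\sigma'$, so on this edge (1) reads*
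$$\ell(R)+\sigma\ \le\ \ell(R')+\sigma' .$$

*Proof.* Every ring edge is the better ring edge of one endpoint and the worse ring edge of the other, so its weight is 0. The inequalities (1) then say that the level never decreases as we go around the ring in one direction. This means that it is constant. By the table, the man of a connector votes $\sigma$ and the woman votes $-\sigma'$. ∎

From now on we specify a connector by its inequality, and we write $h(R)=\ell(R)+s(R)$. The inequality $\ell(R)\le\ell(R')$ stands for the connector with $\sigma=\sigma'=-1$, which has weight 0. The next lemma will keep connectors out of our matchings.

**Lemma 2.** *Let the vertices of a bipartite graph be split into parts $V_1,\dots,V_t$, each with as many men as women. Suppose every edge between two parts has its man in the earlier part. Then no perfect matching uses an edge between two parts.*

*Proof.* The women of $V_1$ have all their neighbors in $V_1$, so they take all the men of $V_1$. Delete $V_1$ and repeat. ∎

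## 3 Encoding connected pairs

Let $D$ be an acyclic digraph and let $\Pi$ be a set of pairs of nodes. For $(u,w)\in\Pi$, call $u$ an *origin* and $w$ a *destination*. We assume that no node is both.

We build an instance $G$ with one ring for each node of $D$, named after that node. There are two kinds of connectors.

- For each arc $(u,w)$ of $D$, add the *arc connector* $\ell(u)\le\ell(w)$.
- For each $(u,w)\in\Pi$, add the *test connector* $h(w)\le h(u)$.

The size of $G$ and the time to build it are linear in the size of $(D,\Pi)$. Fig. 1 is the case of two nodes and one pair.

**Lemma 3.** *All popular matchings of $G$ are stable if and only if all pairs in $\Pi$ are connected in $D$.*

*Proof.* Let $S$ be the perfect matching in which destinations have spin $-1$ and all other rings have spin $+1$. With respect to $S$, test connectors have weight $-2$ and all other edges have weight 0. So $S$ is stable, and hence every popular matching $M$ is perfect. For such an $M$ we have
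$$\sum_{e\in M}\mathrm{wt}_S(e)=\phi(M,S)-\phi(S,M)\ge0 .$$
Thus $M$ contains no test connector. Delete the test connectors and order the rings topologically. By Lemma 2, $M$ contains no arc connector either, so Lemma 1 applies to $M$.

Suppose $M$ is popular and unstable, and let $\ell$ be a level function for it. A blocking edge must be the test connector of some pair $(u,w)$, and (1) gives $\ell(w)+2\le\ell(u)$. Levels never decrease along arcs of $D$, so there is no path from $u$ to $w$.

Conversely, suppose $(u,w)\in\Pi$ is not connected. Obtain $M$ from $S$ by reversing the spins of $u$ and $w$. Give level 1 to the rings reachable from $u$ and level $-1$ to the rest. This satisfies all arc connectors. We have $h(u)=h(w)=0$. Every other origin has spin $+1$, so $h\ge0$ there, and every other destination has spin $-1$, so $h\le0$ there. Hence all test connectors are satisfied as well, and $M$ is popular. The test connector of $(u,w)$ has weight $s(w)-s(u)=2$, so it blocks $M$. ∎

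*Remark 1.* The All-Nodes $k$-Cycle problem has as input a digraph with parts $V_1,\dots,V_k$ whose arcs go from each part to the cyclically next one. It asks whether every node of $V_1$ lies on a $k$-cycle. Abboud et al. [2] hypothesize that there is no $\delta>0$ such that, for all $k$, this takes $O(n^{2-\delta})$ time on sparse $n$-node graphs. Splitting each node of $V_1$ into an origin and a destination gives an instance of connected pairs. So under their hypothesis, Lemma 3 shows that the exponent 2 in [8] is optimal.

## 4 The reduction from orthogonal vectors

Fix an integer $k\ge1$. Constants hidden in this section may depend on $k$. Let $Q$ be a positive multiple of 16 and let $L=Q^k$. Let $\mathcal C$ be the set of multiples of 8 in $[0,Q/2)$. The set of *directions* is
$$\mathcal V=\Big\{\sum_{i=0}^{k-1}2c_iQ^i\ :\ c_0,\dots,c_{k-1}\in\mathcal C\Big\}.$$
Thus $\mathcal V\subseteq[0,L)$ and $|\mathcal V|=(Q/16)^k=\Theta(L)$.

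We want to move from a point $(x,y)$ to $(x+v,\,y+v^2)$ for any $v\in\mathcal V$. Direct arcs would need out-degree $\Theta(L)$. Choosing $v$ one digit at a time needs out-degree only $O(Q)$, but $v^2$ contains products of different digits, and we cannot afford to remember the digits already chosen. We will read these products off the change in $x$ itself.

### 4.1 A single step

A *step* from an integer point $(x,y)$ with $x\ge0$ is any run of the following procedure. At every moment, $z_i$ denotes the current value of $\sum_{j<i}\xi_jQ^j$.

0. Write $x=gL+\sum_{i=0}^{k-1}\xi_iQ^i$ with $0\le\xi_i<Q$. Keep $\xi_0,\dots,\xi_{k-1}$ in separate registers, with no carries between them.
1. For $i=k-1$ down to $0$: choose $c_i\in\mathcal C$, add $c_i$ to $\xi_i$, and add $2c_i^2Q^{2i}-4c_iQ^iz_i$ to $y$.
2. For $i=0$ up to $k-1$: choose $c'_i\in\mathcal C$, add $c'_i$ to $\xi_i$, and add $2(c'_i)^2Q^{2i}+4c'_iQ^iz_i$ to $y$.
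3. Return the point $\big(gL+\sum_i\xi_iQ^i,\ y\big)$.

We call the $2k$ iterations in lines 1 and 2 *moves*. The effect of a move depends only on its index, the current registers and the number chosen in it.

The registers stay in $[0,2Q)$, and $0\le z_i<2Q^i$ throughout. So a move changes $y$ by at most $L^2/2+4L^2/Q\le L^2$ in absolute value.

**Claim 1.** *If a step leads from $(x,y)$ to $(x+\Delta,\,y+\Gamma)$, then $\Gamma\ge\Delta^2$. For every $v\in\mathcal V$, some step leads from $(x,y)$ to $(x+v,\,y+v^2)$.*

We prove Claim 1 at the end of this section.

We also need to tell the directions apart by where they arrive. If $x_0,\dots,x_{k-1}$ are the $k$ lowest digits of $x$ in base $Q$, define the *color* of $x$ as
$$\kappa(x)=\big(\lfloor x_0/16\rfloor,\dots,\lfloor x_{k-1}/16\rfloor\big).$$
There are $(Q/16)^k$ colors.

**Claim 2.** *For every integer $x\ge0$, each color equals $\kappa(x+v)$ for some $v\in\mathcal V$.*

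*Proof.* Choose the digits $2c_i$ of $v$ from lowest to highest. Digit $i$ of $x+v$ is $x_i+2c_i$ plus a carry, modulo $Q$, and the carry is fixed by the earlier choices. As $c_i$ runs through $\mathcal C$, this digit runs through all numbers in $[0,Q)$ of one residue class modulo 16. So coordinate $i$ of the color takes every value. ∎

### 4.2 The digraph

Let $\mathcal U$ and $\mathcal W$ be lists of nonzero vectors in $\{0,1\}^d$, with $|\mathcal U|=L^6$ and $|\mathcal W|=(Q/16)^k$. Index $\mathcal W$ by the colors. We now construct $D$ and $\Pi$.

The *grid nodes* are the integer triples $(t,x,y)$ with
$$0\le t\le L,\qquad 0\le x<3L^2,\qquad 0\le y<3L^3 .$$
We call $t$ the *layer*. A grid node is *central* if $t<L$, $L^2\le x<2L^2$ and $L^3\le y<2L^3$. There are exactly $L^6$ central nodes. Each grid node carries two vectors.

- The *out-vectors* of the central nodes are the members of $\mathcal U$, one per node. The out-vector of every other grid node is the all-ones vector.
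- The *in-vector* of $(t,x,y)$ is the member of $\mathcal W$ indexed by $\kappa(x)$.

For each layer $t<L$ and each coordinate $j\in\{1,\dots,d\}$ there is a network $D_{t,j}$. Its nodes are the states $(\mu,g,\xi_0,\dots,\xi_{k-1},y)$ of the step procedure, where $\mu\in\{0,\dots,2k\}$ counts the moves made, and
$$0\le g<3L,\qquad 0\le\xi_i<2Q,\qquad -2kL^2\le y<3L^3+2kL^2 .$$
The following arcs are present whenever both their ends exist.

- From a state with $\mu<2k$, there is one arc for each of the $Q/16$ choices in the next move.
- If the out-vector of $(t,x,y)$ has a 1 in coordinate $j$, there is an arc from this node to the state of $D_{t,j}$ that line 0 produces from $(x,y)$.
- If the in-vector of $(t+1,x,y)$ has a 1 in coordinate $j$, there is an arc to this node from each state of $D_{t,j}$ that has $\mu=2k$ and returns $(x,y)$.

The set $\Pi$ consists of the pairs
$$\big((0,x,y),\ (L,\ x+Lv,\ y+Lv^2)\big)\qquad\text{for }0\le x<2L^2,\ \ 0\le y<2L^3,\ \ v\in\mathcal V .$$
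The *line* of this pair is the sequence $(t,\,x+tv,\,y+tv^2)$ for $t=0,\dots,L$. Since $v<L$, all its members are grid nodes.

The digraph $D$ is acyclic, and no origin is a destination. Each network has $O(L\cdot L\cdot L^3)$ nodes, there are $dL$ networks, and $|\Pi|\le4L^6$. So $(D,\Pi)$ has size $O(dQL^6)$, and it can be built within that time.

**Lemma 4.** *All pairs in $\Pi$ are connected in $D$ if and only if no vector of $\mathcal U$ is orthogonal to a vector of $\mathcal W$.*

*Proof.* Suppose there is no orthogonal pair. Since the vectors in $\mathcal W$ are nonzero, every out-vector shares a 1 with every in-vector. Take two consecutive nodes of a line, in layers $t$ and $t+1$. Let $j$ be a coordinate in which the out-vector of the first and the in-vector of the second are both 1. By Claim 1, some step leads from the first point to the second. Its states lie in the ranges above, so it gives a path through $D_{t,j}$. Joining these paths connects the two ends of the line.

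Now suppose $\mathbf u\in\mathcal U$ is orthogonal to $\mathbf w\in\mathcal W$. Let $(t,x,y)$ be a central node with out-vector $\mathbf u$. By Claim 2, there is $v\in\mathcal V$ such that $(t+1,\,x+v,\,y+v^2)$ has in-vector $\mathbf w$. As $(t,x,y)$ is central, we have $0\le x-tv<2L^2$ and $0\le y-tv^2<2L^3$. So these two nodes are consecutive on the line of a pair in $\Pi$ with direction $v$.

Assume that $D$ has a path for this pair. The path visits one grid node in each layer, and between two consecutive grid nodes it performs a step. Let its steps change $(x,y)$ by $(\Delta_1,\Gamma_1),\dots,(\Delta_L,\Gamma_L)$. Then $\sum_i\Delta_i=Lv$ and $\sum_i\Gamma_i=Lv^2$. By Claim 1,
$$\sum_{i=1}^{L}(\Delta_i-v)^2\ =\ \sum_{i=1}^L\Delta_i^2-Lv^2\ \le\ \sum_{i=1}^L\Gamma_i-Lv^2\ =\ 0 .$$
Hence $\Delta_i=v$ for all $i$. Each $\Gamma_i$ is then at least $v^2$, and so equal to $v^2$. Thus the path visits every node of the line.

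In particular, it goes from $(t,x,y)$ to $(t+1,\,x+v,\,y+v^2)$ through some network $D_{t,j}$. It can enter this network only if $\mathbf u_j=1$, and it can leave only if $\mathbf w_j=1$. This contradicts orthogonality. ∎

**Proof of Theorem 1.** Suppose the unstable popular matching problem can be solved in time $O(m^{7/6-\varepsilon})$ for lists of length at most 3. We may assume $\varepsilon\le1/6$. Let $k=\lceil1/\varepsilon\rceil$.

Consider an OV instance with two sets of $N$ vectors. If it has a zero vector, the answer is immediate. Otherwise let $Q$ be the least multiple of 16 with $Q^{6k}\ge N$, so that $L^6=\Theta(N)$. Pad the first set to $L^6$ vectors by repeating a member. Split the second set into $O(N^{5/6})$ groups of $(Q/16)^k$ vectors, padding the last group in the same way.

For each group, build $(D,\Pi)$ and then the instance $G$ of Section 3. It has $m=O(dN^{1+1/(6k)})$ edges. By Lemmas 3 and 4, an orthogonal pair exists if and only if one of these instances has an unstable popular matching. The total time is
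$$O\Big(N^{5/6}\big(dN^{1+1/(6k)}\big)^{7/6-\varepsilon}\Big)\ \le\ O\big(d^{7/6}N^{2-\varepsilon+7/(36k)}\big)\ \le\ O\big(d^{7/6}N^{2-3\varepsilon/4}\big).$$
This refutes the OV conjecture, and hence SETH. For a randomized algorithm, we repeat each call $O(\log N)$ times and take the majority answer. ∎

**Corollary 1.** *Assume the OV conjecture, and let $\varepsilon>0$. No $O(m^{7/6-\varepsilon})$ time algorithm decides whether two acyclic digraphs of total size $m$ have the same transitive closure. The same holds for deciding whether two 2-CNF formulas of total size $m$ are equivalent.*

*Proof.* Let $D^+$ be $D$ with the pairs of $\Pi$ added as arcs. It is acyclic, and it has the same transitive closure as $D$ exactly when all pairs are connected in $D$. Next, read each arc $(u,w)$ as the clause $\neg u\vee w$. The formula of $D$ implies $\neg u\vee w$ exactly when $D$ has a path from $u$ to $w$: if there is none, set precisely the nodes reachable from $u$ to true. So the formulas of $D$ and $D^+$ are equivalent exactly when all pairs are connected. Now argue as for Theorem 1. ∎

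**Proof of Claim 1.** Put $u_i=c_iQ^i$ and $u'_i=c'_iQ^i$. Let $z_i$ be the value used when $c_i$ is chosen, and let $z'_i$ be the value used when $c'_i$ is chosen. No register below $i$ has moved at the first of these moments, and each has made both its moves at the second. Hence
$$0\le z_i<Q^i\qquad\text{and}\qquad 0\le z'_i-z_i=\sum_{j<i}(u_j+u'_j)<Q^i .$$
Since $\Delta=\sum_i(u_i+u'_i)$, expanding the square gives
$$\Delta^2=\sum_i\Big[(u_i+u'_i)^2+2(u_i+u'_i)(z'_i-z_i)\Big].$$
The procedure gives
$$\Gamma=\sum_i\Big[2u_i^2+2(u'_i)^2+4u'_iz'_i-4u_iz_i\Big].$$
Subtracting, we get
$$\Gamma-\Delta^2=\sum_i\,(u'_i-u_i)\,\big(u'_i-u_i+2z_i+2z'_i\big).$$

If $c_i=c'_i$, then term $i$ is zero. Otherwise $|u'_i-u_i|\ge8Q^i$, while $0\le2z_i+2z'_i<6Q^i$. The two factors then have the same sign, and the term is positive. Thus $\Gamma\ge\Delta^2$.

For $v=\sum_i2c_iQ^i\in\mathcal V$, choosing $c'_i=c_i$ for all $i$ gives $\Delta=v$ and $\Gamma=v^2$. ∎

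## 5 Certifying that every popular matching is stable

An unstable popular matching is certified in linear time by a level function and a blocking edge. In this section we give a short certificate for the opposite answer. We begin with connected pairs.

A *derivation* in a digraph $D$ is a sequence of pairs of nodes. Each entry is a pair $(u,u)$, an arc of $D$, or a pair $(u,w)$ obtained from two earlier entries $(u,z)$ and $(z,w)$. Every entry of a derivation is connected in $D$. If each entry points to its justification, the derivation can be checked in time linear in its length.

**Lemma 5.** *Let $N\ge2$. Let $D$ have at most $N$ nodes, and let $\Pi$ be a set of at most $N$ pairs connected in $D$. Then some derivation of length $O((p(N)+N)\log^2N)$ contains all pairs of $\Pi$.*

*Proof.* Let $\lambda=\lceil4\log_2N\rceil$. We use induction on the number $n$ of nodes, keeping $N$ fixed. We show that there is a derivation that uses at most $p(N)$ arcs of $D$ and has length at most $C\lambda(p(N)+N)(1+\log_2n)$, for an absolute constant $C$. The case $n=1$ is trivial.

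Let $n\ge2$. Take a preserver $H$ with at most $p(N)$ arcs, and fix a simple path in $H$ for each pair. These paths contain at most $N^2$ runs of $\lambda$ consecutive nodes. A random set of $\lfloor n/2\rfloor$ nodes misses a given run with probability at most $(2/3)^\lambda<N^{-2}$. So some set $Y$ of $\lfloor n/2\rfloor$ nodes meets every run.

Define a digraph $D'$ on $Y$. It has an arc $(u,w)$ whenever $u$ and $w$ are successive nodes of $Y$ on one of the fixed paths. Each such arc stands for a path of at most $\lambda$ arcs of $H$. For each fixed path that meets $Y$, put the pair formed by its first and last nodes in $Y$ into $\Pi'$. These at most $N$ pairs are connected in $D'$. By induction they have a derivation that uses at most $p(N)$ arcs of $D'$.

Our derivation in $D$ has four parts.

1. List the arcs of $H$.
2. Derive each arc of $D'$ that the derivation of $\Pi'$ uses, with at most $\lambda$ entries per arc.
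3. Copy the remaining entries of the derivation of $\Pi'$.
4. Derive each pair of $\Pi$ with $O(\lambda)$ entries.

Part 4 is possible because a fixed path that misses $Y$ has fewer than $\lambda$ arcs, and any other fixed path extends a pair of $\Pi'$ by fewer than $\lambda$ arcs at each end. The only arcs of $D$ that we use are those of $H$, and we have added $O(\lambda(p(N)+N))$ entries. This completes the induction. ∎

We now return to matchings, using two known results.

- Cseh and Kavitha [8, Sections 3 and 5] construct in linear time an instance $G'$ with $O(m)$ edges, in which each man $a$ has two copies $a_0$ and $a_1$. They show that $G$ has an unstable popular matching if and only if some edge $(a,b)\in E$ satisfies the following condition.

  $(\ast)$ Some stable matching of $G'$ matches $a_0$ to a woman of $B$ whom $a$ ranks below $b$, and matches $b$ to the copy $u_1$ of a man $u$ whom she ranks below $a$.

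- The *rotation digraph* of $G'$ has $O(m)$ nodes and arcs and is computed in $O(m)$ time [13]. The stable matchings of $G'$ correspond to its node sets $I$ that are closed under taking predecessors. The rotations that involve a given vertex form a chain. As they are added to $I$, the partner of that vertex moves monotonically along its list.

Condition $(\ast)$ confines the partner of $a_0$ to an interval of his list in $G'$, and the partner of $b$ to an interval of hers. One of these intervals may contain no stable partner, and then $(\ast)$ fails. Otherwise $(\ast)$ asks for a closed set $I$ that contains at most two specified rotations and avoids at most two specified rotations. One scan of the lists finds all this information for all edges in $O(m)$ time.

Such a set $I$ fails to exist exactly when a rotation to be avoided has a path, possibly of length zero, to a rotation to be contained. Our certificate names such a pair of rotations for each edge that needs one, and gives a derivation of all these pairs. Lemma 5 applies with $N=O(m)$.

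Carmosino et al. [4] proved the following. If a problem and its complement both have nondeterministic algorithms with running time $O(m^c)$, then under NSETH there is no deterministic fine-grained reduction from CNF-SAT at time $2^n$ to that problem at time $m^{c'}$, for any $c'>c$. This gives our next theorem.

**Theorem 3.** *For every $\varepsilon>0$, both answers to the unstable popular matching problem have certificates that can be checked deterministically in $O(m^{\rho+\varepsilon})$ time. Hence, under NSETH, no deterministic fine-grained reduction from CNF-SAT proves a lower bound $m^c$ with $c>\rho$. In particular, none does so with $c>21/16$.*

## 6 Finding a largest popular matching with a given edge

Every popular matching is a maximal matching. So the matching returned by the popular edge algorithm of [8] has at least half the size of a largest popular matching through $e^*$. We show that this ratio cannot be improved unless P = NP.

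We reduce from Monotone 3-SAT, which is NP-complete [12]. In each clause, either all variables are negated or none is. Give the clause the *sign* $\eta=+1$ in the first case and $\eta=-1$ in the second. If we write true as $+1$ and false as $-1$, then a clause of sign $\eta$ is violated exactly when all its variables have value $\eta$.

*The rings.* For each sign $\eta$ there are rings $C^\eta$, $T^\eta$ and $U^\eta$. Each variable has a ring $X$, with connectors $\ell(C^-)\le\ell(X)$ and $\ell(X)\le\ell(C^+)$.

A clause of sign $\eta$ on variables $X_1,\dots,X_r$ has its own rings $Z_1,\dots,Z_r$. Write $Z_{r+1}=U^\eta$. The clause has the following connectors, for $j=1,\dots,r$:
$$\eta\,\ell(Z_1)\le\eta\,\ell(C^\eta), \tag{2}$$
$$\eta\,h(Z_j)\le\eta\,\ell(T^\eta)-1, \tag{3}$$
$$\eta\,\ell(Z_{j+1})-1\le\eta\,h(Z_j), \tag{4}$$
$$\eta\,h(X_j)\le\eta\,\ell(Z_j)+1. \tag{5}$$
When $\eta=-1$, multiplying by $-1$ brings each of these to the form in Lemma 1.

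*The paths.* Let $K\ge1$. For $i=0,\dots,K$ there is a path $P_i$ with men $a_i,a'_i$, women $b_i,b'_i$, and lists
$$a_i:\ b_i\ \ b'_i\qquad\quad b_i:\ a_i\ \ a'_i\qquad\quad a'_i:\ b_i\qquad\quad b'_i:\ a_i .$$
This is the instance in [8, Fig. 1]. We call $P_i$ *small* if it is matched by $(a_i,b_i)$, and *large* if it is matched by $(a_i,b'_i)$ and $(a'_i,b_i)$. The given edge is $e^*=(a_0,b_0)$.

The paths are attached by *links*. A link is placed first in the list of one endpoint and last in the list of the other.

| ranks the link first | ranks the link last |
|---|---|
| a woman of $C^-$ | $a_0$ |
| a man of $C^+$ | $b_0$ |
| $b'_1$ | a man of $U^-$ |
| $a'_1$ | a woman of $U^+$ |
| $a'_i$, for $2\le i\le K$ | $b_{i-1}$ |

All lists have length at most 3. The total number $q$ of men in rings does not depend on $K$.

Call a matching *regular* if it matches every ring perfectly within itself and every path is small or large. In a regular matching all links have weight 0. On a small path, Definition 3 forces all four levels to be 0. On a large path, it forces $\ell(a_i)=\ell(b'_i)=-1$ and $\ell(a'_i)=\ell(b_i)=1$. So the inequalities (1) on the links say exactly the following.

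(a) If $P_0$ is small, then $\eta\,\ell(C^\eta)\le0$ for both signs.

(b) For both signs $\eta\,\ell(U^\eta)\ge0$, and $\eta\,\ell(U^\eta)=1$ if $P_1$ is large.

(c) For $i\ge2$, if $P_i$ is large, then so is $P_{i-1}$.

**Lemma 6.** *Every popular matching is regular, and some popular matching contains $e^*$.*

*Proof.* Give every clause ring of sign $\eta$ the spin $-\eta$, and give the other rings arbitrary spins. We extend this in two ways.

- Make all paths small. The zero function is a level function, so this matching $S$ is stable. It contains $e^*$.
- Make all paths large. Give level 0 to the variable rings, and level $\eta$ to $C^\eta$, $T^\eta$, $U^\eta$ and the clause rings of sign $\eta$. All connectors and links are satisfied, so this perfect matching is popular.

A dominant matching is a popular matching of maximum size, so all dominant matchings are perfect. Order the parts of the graph as follows:

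1. $\{a_0,b'_0\}$, then $C^-$ and $T^-$;
2. the clause rings of sign $-1$, by increasing index;
3. the variable rings and $U^-$;
4. the sets $\{a_i,b'_i\}$ for $i\ge1$, and then the sets $\{a'_i,b_i\}$ for $i=K,\dots,1$;
5. $U^+$, and then the clause rings of sign $+1$, by decreasing index;
6. $C^+$ and $T^+$, then $\{a'_0,b_0\}$.

Every edge between two parts has its man in the earlier part. By Lemma 2, no dominant matching contains a connector or a link.

Every stable matching contains the edges $(a_i,b_i)$, since their endpoints rank each other first. It also matches the same vertices as $S$. So it matches the ring vertices perfectly among themselves. By Lemma 2, applied to the rings alone, it contains no connector, and it clearly contains no link.

By [8, Theorem 1], each edge of a popular matching lies in a stable matching or in a dominant matching. Thus a popular matching contains no connector or link. It matches all vertices matched by $S$, so it is regular. ∎

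**Lemma 7.** *The largest size of a popular matching through $e^*$ is $q+1+2K$ if the formula is satisfiable, and $q+1+K$ otherwise.*

*Proof.* By Lemma 6, a popular matching through $e^*$ has size $q+1+K$ plus its number of large paths. This number is at most $K$.

Suppose the formula is satisfiable. Make $P_0$ small and all other paths large. Let the spins of the variable rings be a satisfying assignment. Give level 0 to the variable rings and to $C^+$ and $C^-$. Give level $\eta$ to $T^\eta$ and $U^\eta$. The spins of $C^\eta,T^\eta,U^\eta$ are arbitrary. In a clause of sign $\eta$, pick $j$ with $\eta\,s(X_j)=-1$, and set
$$\big(\eta\,\ell(Z_i),\ \eta\,s(Z_i)\big)=\begin{cases}(0,-1)&\text{if } i<j,\\(-1,+1)&\text{if } i=j,\\(+1,-1)&\text{if } j<i\le r.\end{cases}$$
Then $\eta\,h(Z_i)=-1$ for $i<j$, and $\eta\,h(Z_i)=0$ for $j\le i\le r$. Inequalities (2)–(5) and conditions (a)–(c) all hold. So this matching is popular, and it has $K$ large paths.

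Conversely, let $M$ be a popular matching through $e^*$ with a large path, and let $\ell$ be a level function for it. By (a), the rings $C^+$ and $C^-$ and all variable rings have level 0. By (b) and (c), we have $\eta\,\ell(U^\eta)=1$ for both signs.

Suppose the spins of the variable rings violate a clause of sign $\eta$. Then (5) gives $\eta\,\ell(Z_j)\ge0$ for $j\le r$. We show by induction that $\eta\,\ell(Z_j)\le0$ for $j\le r+1$. For $j=1$ this is (2). If it holds for some $j\le r$, then $\ell(Z_j)=0$, and so $\eta\,h(Z_j)=\pm1$. By (3) this value is $-1$, and (4) gives $\eta\,\ell(Z_{j+1})\le0$.

For $j=r+1$ we get $\eta\,\ell(U^\eta)\le0$, a contradiction. So the spins satisfy the formula. ∎

Take $K=\lceil(q+1)/\varepsilon\rceil$. Then $(1/2+\varepsilon)(q+1+2K)>q+1+K$, so an algorithm with ratio $1/2+\varepsilon$ would decide satisfiability. This proves our last theorem.

**Theorem 4.** *For every fixed $\varepsilon>0$, it is NP-hard to find a popular matching through a given edge $e^*$ whose size is at least $1/2+\varepsilon$ times that of a largest one. This holds even if $e^*$ lies in every stable matching and all preference lists have length at most 3.*

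**Conclusions and Open problems.** Under the OV conjecture, testing whether all popular matchings are stable is polynomially harder than the popular edge problem. Unless P = NP, the popular edge algorithm also gives the best constant ratio for the size of the matching.

Under NSETH, the best exponent that a deterministic reduction from SAT can give for the stability test lies between $7/6$ and $\rho$. Is it equal to $\rho$? Our sparse network relies on the arithmetic of the parabola, and we do not know how to build one for an arbitrary extremal example. It is also open whether the test has an $O(m^{2-\varepsilon})$ algorithm. By Remark 1, such an algorithm would refute the All-Nodes $k$-Cycle hypothesis.
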